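# The (1+1) ES Matches All Subcubic Black-Box Algorithms in Minimizing Gaussian Random Polynomials on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) Evolution Strategy ((1+1) ES) with Gauss mutations and the 1/5-rule minimizes the distance to a point in asymptotically optimal time. We prove that it is also optimal on a class of rugged landscapes, in comparison with all black-box algorithms that make $o(n^3)$ evaluations. The objective is a rotation-invariant Gaussian random polynomial of fixed degree, without constant or linear terms, on the unit sphere of $\mathbb R^n$. Let $-\mathrm{ALG}$ be the explicit value known in spin glass theory as the algorithmic threshold, and let $\varepsilon>0$ be constant.

With high probability, an algorithm that makes $o(n^3)$ evaluations does not get below $-\mathrm{ALG}-\varepsilon$, even with exact values and unlimited computation. For homogeneous cubics the exponent 3 is best possible. The (1+1) ES, run with a radial penalty, reaches $-\mathrm{ALG}+\varepsilon$ in $O(n)$ steps with high probability. For homogeneous polynomials the penalty is fixed and $O(n/\varepsilon^{13})$ steps suffice. Otherwise the penalty and the starting radius depend on $\varepsilon$ and on the distribution of the polynomial.

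**Keywords:** Evolution Strategies, 1/5-Rule, Black-Box Complexity, Multimodal Functions, Spherical Spin Glasses

## 1 Introduction

Two things are worth knowing about a search heuristic: what it achieves with a given number of evaluations, and whether another method could achieve more. Jägersküpper [12] addressed both for the (1+1) ES on functions that increase with the distance from the optimum. Every adaptation of isotropic mutations needs $\Omega(n)$ steps to halve that distance, and the 1/5-rule needs $O(n)$.

Later analyses cover strongly convex functions and certain other unimodal functions [2, 15]. On general smooth functions, He [9] shows that a step-by-step version of the 1/5-rule finds a point with gradient norm below $\varepsilon$ in $O(n/\varepsilon^2)$ expected steps. Glasmachers [8] shows that it overcomes quadratic saddles, without a runtime bound. These results do not say how good the solution is when there are many local minima, or how it compares with the solutions that other methods find.

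Gaussian random polynomials on the sphere, also called spherical spin glasses, are a standard model of such landscapes. A homogeneous one of degree at least 3 has exponentially many local minima [4, 17]. Subag [18] reaches an explicit value $-\mathrm{ALG}$ using Hessians, and message passing reaches it using gradients [6]. Sellke [16] proves that low-temperature Langevin dynamics approaches it in the homogeneous case.

The known hardness results concern algorithms whose output depends stably on the polynomial [7, 10, 11]. In particular, Huang and Sellke show that $-\mathrm{ALG}$ is the limit for Lipschitz algorithms. Selection by comparison is discontinuous, and long runs of an iterative method need not be stable. We remove the stability assumption and restrict only the number of evaluations.

### The Scenario

Fix $D\ge2$ and real numbers $\alpha_2,\dots,\alpha_D$, not all zero. Let $\mathcal H=\bigoplus_{k=2}^D(\mathbb R^n)^{\otimes k}$ and $\phi(x)=(\alpha_kx^{\otimes k})_k\in\mathcal H$.

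**Definition 1.** Let $G=(G_2,\dots,G_D)$ be a standard Gaussian vector in $\mathcal H$. The *random polynomial* is $H(x)=\langle G,\phi(x)\rangle/\sqrt n$. We put
$$\xi(q)=\sum_k\alpha_k^2q^k,\qquad \omega(q)=\sqrt{\xi''(q)},\qquad \mathrm{ALG}=\int_0^1\omega(q)\,dq .$$

Thus $\mathsf E[H(x)H(y)]=\xi(\langle x,y\rangle)/n$. In the *homogeneous* case $\xi(q)=q^k$ we have $\mathrm{ALG}=2\sqrt{(k-1)/k}$.

**Definition 2.** A *black-box algorithm with $N$ queries* successively chooses $a_1,\dots,a_N\in\mathcal H$ and receives the numbers $\langle G,a_i\rangle$. It then outputs a point $x$ with $|x|\le1$. Every choice is a measurable function of the earlier answers and of a random seed.

A value of $H$ costs one query, a gradient costs $n$, and a Hessian costs at most $n^2$.

The (1+1) ES for a function $f$ keeps a point $\mathbf c\in\mathbb R^n$ and a scaling factor $\sigma>0$. In each *step* it draws a standard Gaussian $z\in\mathbb R^n$. If $f(\mathbf c+\sigma z)\le f(\mathbf c)$, the step is *successful* and $\mathbf c$ is replaced by $\mathbf c+\sigma z$. We use the 1/5-rule of [12]. After each *phase* of $n$ steps, $\sigma$ is doubled if at least $n/5$ of them were successful, and halved otherwise.

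### Results

All statements hold with probability tending to 1 as $n\to\infty$, for fixed $\xi$ and $\varepsilon$.

- An algorithm with $o(n^3)$ queries does not get below $-\mathrm{ALG}-\varepsilon$. With $o(n)$ queries it does not get below $-\varepsilon$ (Theorem 1).
- Suppose that $f$ and its first five derivatives are bounded independently of $n$. Started with a gradient of norm $\Omega(1)$ and with $\sigma=\Theta(1/n)$, the (1+1) ES needs $O(n)$ steps to leave any region in which all nearly stationary points have $\Omega(n)$ directions of uniformly negative curvature (Theorem 2).
- Consequently, with a radial penalty, the (1+1) ES reaches $-\mathrm{ALG}+\varepsilon$ in $O(n)$ steps (Theorem 3). For homogeneous $H$ it minimizes $H(x/|x|)+(\ln|x|)^2$. In general the penalty and the starting radius are chosen from $\xi$ and $\varepsilon$.

So the best attainable value is the same for all budgets with $n\ll N\ll n^3$, and the (1+1) ES attains it. The lower bound also covers every method that uses $o(n^2)$ gradients or $o(n)$ Hessians. We know of no earlier bound of this kind for unrestricted algorithms.

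For $\xi(q)=q^3$ the range cannot be extended. There $\binom{n+2}3$ evaluations determine $H$, and its minimum tends to approximately $-1.657$ [4, 17], whereas $\mathrm{ALG}\approx1.633$.

Several ingredients come from earlier work. The uniform description of the Hessian and the idea of moving outward from the center of the ball are due to Subag [18]. Sellke [16] uses the instability of saddles above the threshold. Drift formulas like that of Lemma 3 appear for the Metropolis algorithm in [13] and for small mutations in [19]. Revealing a random number of noisy observations is the pinning technique of [14, 5]. Following the conditional mean of the output is in the spirit of [10].

### Notions and Notations

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The norm $\|\cdot\|$ of a tensor is the maximum of its multilinear form on unit vectors. $P_V$ is the orthogonal projection onto $V$, and $\Phi$ is the standard normal distribution function. "With high probability" (w.h.p.) means with probability $1-o(1)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\xi$ and may change from line to line.

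We use three standard facts.

- A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Its norm tends to 2 in probability. For fixed $\eta>0$, its spectral distribution is within Lévy distance $\eta$ of the semicircle law on $[-2,2]$, except with probability $e^{-\Omega(n^2)}$ [3].
- A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$ [1].
- If two Gaussian processes have equal means and $\mathsf E(X_v-X_{v'})^2\le\mathsf E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathsf E\sup X\le\mathsf E\sup Y$ (Sudakov–Fernique) [1].

## 2 One-Step Behavior

We first describe the curvature of the landscape.

**Lemma 1.** *There is a sequence $\eta_n\to0$ such that w.h.p. $G$ is* typical, *meaning:*

*(a) $\|G_k\|\le C\sqrt n$ for all $k$;*

*(b) for all $|p|\le1$, the spectral distribution of $\nabla^2H(p)$ is within Lévy distance $\eta_n$ of the semicircle law on $[-2\omega(|p|^2),2\omega(|p|^2)]$;*

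*(c) $\|\nabla^2H(0)\|\le2\omega(0)+\eta_n$.*

*Moreover, (a) fails with probability at most $e^{-n}$.*

*Proof.* Restricting each argument of $G_k$ to a $1/(2k)$-net of the sphere loses at most a factor 2. A union bound over $e^{O(n)}$ standard Gaussian variables gives (a). It follows that all derivatives of $H$ have norm $O(1)$ on balls of constant radius about the origin.

For fixed $p$, the restriction of $\nabla^2H(p)$ to a hyperplane orthogonal to $p$ is $(1+o(1))\omega(|p|^2)$ times a GOE matrix. By interlacing and a union bound, (b) holds w.h.p., with any fixed tolerance, on a net of constant mesh. By (a) and Weyl's inequality it extends to the ball. The full matrix $\nabla^2H(0)$ is $\omega(0)$ times a GOE matrix, which gives (c). Now let the tolerance tend to zero slowly. □

In (b), eigenvalues of absolute value above $2\omega(|p|^2)+2\eta_n$ are called *outliers*. There are at most $2\eta_nn$ of them.

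Let $T_p$ be the second-order Taylor polynomial of $\phi$ at $p$. Define
$$\psi(p,p',p'')=T_{p'}(p'')-T_p(p''),\qquad g(q,q')=\int_q^{q'}\big(\omega(t)-\omega(q)\big)\,dt .$$
Since $\omega$ is nondecreasing, $g\ge0$. The vector $\psi$ is a linear combination of $O(1)$ tensor products of its arguments. So $\psi$ is $O(1)$-Lipschitz on balls of constant radius, and under (a) so is $\langle G,\psi\rangle/\sqrt n$.

The next lemma bounds the gain of an arbitrary move from $p'$, when the Hessian at an earlier point $p$ is known and the higher-order terms are fresh.

**Lemma 2.** *Let $\beta\in(0,1)$ be constant. Fix $p,p'$ in the unit ball, and put $q=|p|^2$, $q'=|p'|^2$ and $\lambda=|\langle p,p'-p\rangle|$. Fix a symmetric matrix $A$ whose spectrum is as in Lemma 1(b) for $p$. Let $U$ be spanned by $p$, $p'$ and the outlier eigenvectors of $A$, and let $G'$ be standard Gaussian in $\mathcal H$. For large $n$, with probability at least $1-e^{-c_\beta n}$, all $v\perp U$ with $|v|\le2$ satisfy*
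$$\tfrac12v^\top Av+\frac{\langle G',\psi(p,p',p'+v)\rangle}{\sqrt n}\le\omega(q')|v|^2+g(q,q')+C\big(\beta+\sqrt\lambda/\beta\big).$$
*Here $c_\beta\in(0,1)$ depends only on $\beta$ and $\xi$.*

*Proof.* Call the second term on the left $X(v)$. Let $H'$ be the polynomial belonging to $G'$, and let $d=p'-p$. Then
$$X(v)=X(0)+\big[\partial_vH'(p')-\partial_vH'(p)-\partial_v\partial_dH'(p)\big]+\tfrac12\big[\partial_v^2H'(p')-\partial_v^2H'(p)\big].$$
The three summands are independent, since they involve tensors with zero, one and two factors orthogonal to $p$ and $p'$. Differentiating the covariance of $H'$ shows that the last two have covariances $\varrho\langle v,v'\rangle/n$ and $\varsigma\langle v,v'\rangle^2/(2n)$. Here $\varrho,\varsigma\ge0$ are polynomials in $q$, $q'$ and $\langle p,p'\rangle$. Evaluating them at $\langle p,p'\rangle=q$ gives
$$\varrho=\xi'(q')-\xi'(q)-\xi''(q)(q'-q)+O(\lambda),\qquad\varsigma=\xi''(q')-\xi''(q)+O(\lambda).$$

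For $|v|=|v'|=r$ we have
$$n\,\mathsf E(X(v)-X(v'))^2=\varrho|v-v'|^2+\varsigma\big(r^4-\langle v,v'\rangle^2\big)\le(\varrho+\varsigma r^2)|v-v'|^2 .$$
So the Sudakov–Fernique inequality lets us replace $X(v)$ by $\sqrt{(\varrho+\varsigma r^2)/n}\,\langle z,v\rangle$ with a standard Gaussian $z$. Let $\bar A$ be $A$ with its outliers set to zero. For $\mu>\|\bar A\|$, completing the square yields
$$\mathsf E\sup_{v\perp U,\,|v|=r}\Big(\tfrac12v^\top Av+X(v)\Big)\le\frac\mu2r^2+\frac{\varrho+\varsigma r^2}{2n}\operatorname{tr}(\mu I-\bar A)^{-1}.$$

Put $a=\xi''(q)$, $\kappa=\sqrt{a+\varsigma}+\beta$ and $\mu=\kappa+a/\kappa$. Then $\mu\ge2\sqrt a+c\beta^2$. The integral of $1/(\mu-t)$ under the semicircle law of variance $a$ is $1/\kappa$. Hence the right side is at most $\kappa r^2+\varrho/(2\kappa)+o(1)$.

We have $|\kappa-\beta-\omega(q')|\le C\sqrt\lambda$. Also,
$$\varrho\le\int_q^{q'}\big(\omega(t)^2-\omega(q)^2\big)\,dt+C\lambda\le2\omega(q')g(q,q')+C\lambda ,$$
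where for $q'<q$ we use $q-q'\le2\lambda$. Thus $\varrho/(2\kappa)\le g(q,q')+C\sqrt\lambda/\beta$.

The supremum is a $C/\sqrt n$-Lipschitz function of $G'$. It exceeds its mean by $\beta$ with probability at most $e^{-c\beta^2n}$. Apply this to the radii $0,\beta,2\beta,\dots$ up to 2. Lemma 1(a) for $G'$ extends the bound to all radii at a cost of $C\beta$. □

Now consider one step of the (1+1) ES. We regard mutations with $|z|>2\sqrt n$ as rejected. This changes a run of $O(n)$ steps only with exponentially small probability. At the current point put
$$s=n\sigma,\qquad\gamma=|\nabla f|,\qquad\nu=\frac{\nabla f}\gamma,\qquad u=\frac{s\operatorname{tr}\nabla^2f}{2n\gamma}.$$
For a function $\Psi$ define
$$\mathcal L\Psi=-s\,\Phi'(u)\,\partial_\nu\Psi+\frac{s^2}{2n}\,\Phi(-u)\operatorname{tr}\nabla^2\Psi .$$

**Lemma 3.** *Let $s=O(1)$ and $\gamma=\Omega(1)$. Let the first three derivatives of $f$ and $\Psi$ have norm $O(1)$ in a ball of constant radius around the current point. Then the success probability is $\Phi(-u)+o(1)$. The change of $\Psi$ in the step has mean $(\mathcal L\Psi+o(1))/n$ and second moment $O(n^{-2})$.*

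*Proof.* If $\|A\|=O(1)$, then $z^\top Az$ has mean $\operatorname{tr}A$ and variance $O(n)$. On the event $|z|\le2\sqrt n$, Taylor's formula therefore gives
$$n\big(\Psi(\mathbf c+\sigma z)-\Psi(\mathbf c)\big)=s\Big(\langle\nabla\Psi,z\rangle+\frac s{2n}\operatorname{tr}\nabla^2\Psi+Z\Big),$$
where $Z$ has second moment $O(1/n)$. For $\Psi=f$ the bracket is $\gamma(\langle\nu,z\rangle+u)+Z$. So the event of success and the event $\{\langle\nu,z\rangle\le-u\}$ differ by a set of probability $o(1)$. By the Cauchy–Schwarz inequality we may exchange them when computing the mean. Finally, $\mathsf E[z\,\mathbf 1\{\langle\nu,z\rangle\le-u\}]=-\Phi'(u)\nu$. □

## 3 Multi-Step Behavior and Runtime

### The Lower Bound

We introduce an observer who watches the algorithm and follows the conditional mean of its future output. The observer learns the quadratic approximation of $H$ at this mean. We show that $o(n^3)$ queries reveal almost nothing about the higher-order terms in the direction in which the mean will move. Lemma 2 then bounds each move.

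By symmetry it suffices to bound $H(x)$ from above. Suppose that, for infinitely many $n$, an algorithm with $N=o(n^3)$ queries achieves $H(x)\ge\mathrm{ALG}+\varepsilon$ with probability $\Omega(1)$. Fixing its seed makes $x$ a function of $G$. Condition $G$ on being typical and on $H(x)\ge\mathrm{ALG}+\varepsilon$. This event still has probability $\Omega(1)$. We write $\mathbb Q$ for the conditioned law together with the auxiliary randomness introduced below. Expectations in this subsection refer to $\mathbb Q$.

Choose constants $\delta,\beta\in(0,1)$ and $R\in\mathbb N$, and put
$$B=\lceil\xi(1)/\beta^2\rceil+2,\qquad\theta=\frac{c_\beta}{2BRD}.$$
A *hint* consists of $D$ vectors $y_j=x+z_j/\sqrt{\theta n}$, with fresh independent standard Gaussians $z_j$.

The observer sets $m_0=0$ and queries the coefficients of $T_0$. For $l=1,\dots,B$, round $l$ proceeds as follows.

1. $R$ hints are generated, and the observer sees the first $J_l$ of them. Here $J_l$ is independent and uniform on $\{0,\dots,R-1\}$. Let $\mathcal G_l$ be the $\sigma$-field of everything seen so far and $V_l$ the span of all queries so far. Put $m_l=\mathsf E[x\mid\mathcal G_l]$.
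2. The observer queries the coefficients of $T_{m_l}$ and makes the next query of the algorithm, if there is one. The resulting span $V_l^+$ is $\mathcal G_l$-measurable.
3. The observer is told a number $N_l$ and makes the next $N_l$ queries of the algorithm, which gives $V_{l+1}$. The number is the largest possible one for which
$$|P_{V_{l+1}}\phi(x)|^2\le|P_{V_l^+}\phi(x)|^2+\beta^2.\tag1$$

If the algorithm has queries left after round $l$, then $|P_{V_{l+1}^+}\phi(x)|^2$ exceeds the right side of (1). Since $|\phi(x)|^2\le\xi(1)$, the algorithm finishes by round $B-2$. Therefore $m_{B-1}=m_B=x$. All spans have dimension at most $N+O(n^2)=o(n^3)$.

Let $\tilde G$ be an independent standard Gaussian vector in $\mathcal H$, and put
$$G_l'=G-P_{V_l}(G-\tilde G).$$
Thus $G_l'$ is obtained by resampling the known part of $G$.

**Lemma 4.** *W.h.p. under $\mathbb Q$, the following hold for all $1\le l\le B$.*

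*(a) $G_l'$ satisfies Lemma 1(a).*

*(b) The conclusion of Lemma 2 holds for $G_l'$, $p=m_{l-1}$, $p'=m_l$ and $A=\nabla^2H(m_{l-1})$.*

*(c) If $p,p',p''$ lie in the unit ball and $\psi=\psi(p,p',p'')$ satisfies $|P_{V_l}\psi|\le2\beta$, then $|\langle G-G_l',\psi\rangle|\le C\sqrt{\beta n}$.*

*Proof.* Define a reference law $\mathbb P_0$. Under it, $G$ is unconditioned, the hint vectors are pure noise $z_j/\sqrt{\theta n}$, and each $N_l$ is uniform on $\{0,\dots,N\}$, all independently. The observer computes the $m_l$ by the same measurable functions as before, chosen with values in the unit ball. Requests for queries beyond the algorithm's last one are ignored.

The density of $\mathbb Q$ with respect to $\mathbb P_0$ is at most
$$O(1)\,(N+1)^B\prod_y\exp\big(\theta n\langle y,x\rangle-\theta n|x|^2/2\big),$$
where $y$ runs through the $BRD$ hint vectors. Under $\mathbb Q$, each exponent is at most $\theta n/2+o(n)$ w.h.p. So the density is w.h.p. at most $e^{c_\beta n/2}$. It suffices to show that the claims fail with $\mathbb P_0$-probability $O(e^{-c_\beta n})$.

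Under $\mathbb P_0$ the observer is an ordinary randomized black-box algorithm. Orthonormalize its queries to $e_1,e_2,\dots$, omitting dependent ones. Each $e_i$ is determined by the past, and given the past, $\langle G,e_i\rangle$ and $\langle\tilde G,e_i\rangle$ are independent standard Gaussians. The unqueried part of $G$ remains standard Gaussian. Hence $G_l'$ is standard Gaussian and independent of $\mathcal G_l$.

This proves (a). It also proves (b), because $m_{l-1}$, $m_l$ and $A$ are $\mathcal G_l$-measurable. We apply Lemma 2 whenever $A$ has the required spectrum, which under $\mathbb Q$ is always the case.

For fixed $\psi\in\mathcal H$ we have $\langle G-G_l',\psi\rangle=\sum_i\langle G-\tilde G,e_i\rangle\langle e_i,\psi\rangle$. The exponential martingale inequality gives
$$\mathbb P_0\big\{|\langle G-G_l',\psi\rangle|\ge t,\ |P_{V_l}\psi|\le b\big\}\le2e^{-t^2/(4b^2)}.\tag2$$
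The net argument of Lemma 1, with $b=1$, shows that the components of $G-G_l'$ have norm $\|\cdot\|$ at most $C\sqrt n$, except with probability $e^{-n}$. Then $\langle G-G_l',\psi(\cdot)\rangle/\sqrt n$ is $C$-Lipschitz. Apply (2) to the at most $(3/\beta)^{3n}$ triples from a $\beta$-net of the ball, with $b=C\beta$ and $t=C'\sqrt{\beta n}$. For a sufficiently large $C'$, independent of $\beta$, the union bound is at most $e^{-n}$. Rounding to the net gives (c). □

Call a random scalar or tensor $Z$ *negligible* if $\limsup_n\mathsf E|Z|$ tends to zero as $R\to\infty$, with $\delta$ and $\beta$ fixed. We write $\iota$ for negligible quantities. Finite sums, bounded multiples, conditional expectations and square roots of norms of negligible quantities are negligible.

The next lemma is the source of the exponent 3.

**Lemma 5.** *Let $1\le l\le B$, $w=x-m_l$ and $1\le r\le D$. Then $\mathsf E[w^{\otimes r}\mid\mathcal G_l]$ is negligible. So is $P_Ww^{\otimes r}$, for every $\mathcal G_l$-measurable subspace $W\subseteq(\mathbb R^n)^{\otimes r}$ whose dimension has a deterministic bound $o(n^r)$.*

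*Proof.* Let $\mathcal G'$ be generated by $\mathcal G_l$ and the first unseen hint $(y_1,\dots,y_D)$ of round $l$. Write $\hat w_j=y_j-m_l=w+\zeta_j$. The noise vectors $\zeta_j=z_j/\sqrt{\theta n}$ are independent of $(x,\mathcal G_l)$.

Let $X=(x,x^{\otimes2},\dots,x^{\otimes D})$. Its conditional means after $0,\dots,R$ hints of this round form a martingale, and $|X|^2\le D$. Since $J_l$ is uniform,
$$\mathsf E\big|\mathsf E[X\mid\mathcal G']-\mathsf E[X\mid\mathcal G_l]\big|^2\le D/R.\tag3$$

Call a bounded random tensor *estimable* if its distance from some $\mathcal G'$-measurable tensor tends to zero in probability as $n\to\infty$. It then differs from its conditional mean given $\mathcal G'$ by $o(1)$ in mean square.

*The case $r=1$ and the moments.* Since $\mathsf E|P_W\zeta_1|^2=o(1)$, the vector $P_Ww$ is estimable. By (3), $\mathsf E[w\mid\mathcal G']$ is negligible, and hence so is $P_Ww$.

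Take for $W$ the line through a top eigenvector of $\Sigma=\mathsf E[ww^\top\mid\mathcal G_l]$. This shows that $\|\Sigma\|$ is negligible. Let $w'$ be a conditionally independent copy of $w$. As $\operatorname{tr}\Sigma\le1$, for $r\ge2$ we get
$$\big|\mathsf E[w^{\otimes r}\mid\mathcal G_l]\big|^2=\mathsf E[\langle w,w'\rangle^r\mid\mathcal G_l]\le4^{r-2}\operatorname{tr}\Sigma^2\le4^{r-2}\|\Sigma\| .$$
This proves the first claim. The tensor $w^{\otimes r}$ is the image of $X$ under a $\mathcal G_l$-measurable affine map of bounded norm. By (3), $\mathsf E[w^{\otimes r}\mid\mathcal G']$ is negligible too.

*General $r$.* For $K\subseteq\{1,\dots,r\}$, we consider tensors whose factors are indexed by $K$. For nonempty $K$ we construct a $\mathcal G_l$-measurable space $W_K$ of such tensors, of dimension $o(n^{|K|})$. Start with $W_{\{1,\dots,r\}}=W$ and proceed by decreasing size of $K$. Put
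$$S_K=\sum_{K'\supsetneq K}n^{-|K'\setminus K|}\operatorname{tr}_{K'\setminus K}P_{W_{K'}},$$
where $\operatorname{tr}_I$ is the partial trace over the factors in $I$. This operator is positive semidefinite, with trace at most $\tau n^{|K|}$ for a deterministic $\tau=o(1)$. Let $W_K$ be spanned by its eigenvectors with eigenvalue above $\sqrt\tau$. Then $\dim W_K\le\sqrt\tau\,n^{|K|}$.

If $t\perp W_K$ is bounded and determined by $(x,\mathcal G_l)$, then for $K'\supsetneq K$,
$$\mathsf E\Big|P_{W_{K'}}\Big(t\otimes\bigotimes_{j\in K'\setminus K}\zeta_j\Big)\Big|^2\le\theta^{-r}\,\mathsf E\langle t,S_Kt\rangle=o(1).\tag4$$
The left side is also $o(1)$ for $K=\emptyset$ and $t=1$, by the bound on $\dim W_{K'}$.

Now define bounded tensors by $b_\emptyset=t_\emptyset=1$ and
$$b_K=-P_{W_K}\sum_{J\subsetneq K}b_J\otimes w^{\otimes(K\setminus J)},\qquad t_K=\sum_{J\subseteq K}b_J\otimes w^{\otimes(K\setminus J)} .$$
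By construction $t_K\perp W_K$. Expanding $\hat w_j=w+\zeta_j$ gives
$$-P_{W_K}\sum_{J\subsetneq K}b_J\otimes\bigotimes_{j\in K\setminus J}\hat w_j=b_K-\sum_{\emptyset\ne I\subseteq K}P_{W_K}\Big(t_{K\setminus I}\otimes\bigotimes_{j\in I}\zeta_j\Big).$$
By (4), the last sum tends to zero in probability. The $\hat w_j$ are $\mathcal G'$-measurable and bounded in probability. By induction on $|K|$, every $b_K$ is therefore estimable.

A second induction shows that $b_K$ and $P_{W_K}w^{\otimes K}$ are negligible for $K\ne\emptyset$. The induction hypothesis gives $b_K=-P_{W_K}w^{\otimes K}+\iota$. Hence
$$\mathsf E[b_K\mid\mathcal G']=-P_{W_K}\mathsf E[w^{\otimes K}\mid\mathcal G']+\iota$$
is negligible. Since $b_K$ is estimable, it is negligible, and then so is $P_{W_K}w^{\otimes K}$. Take $K=\{1,\dots,r\}$. □

Put $q_l=|m_l|^2$ and $d_l=m_{l+1}-m_l$. For $1\le l<B$ put $\psi_l=\psi(m_{l-1},m_l,m_{l+1})$ and
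$$Y_l=\tfrac12d_l^\top\nabla^2H(m_{l-1})\,d_l+\langle G,\psi_l\rangle/\sqrt n .$$
The $Y_l$ are bounded under $\mathbb Q$. Let $H_l$ be the second-order Taylor polynomial of $H$ at $m_l$.

**Lemma 6.** *For $1\le l<B$,*
$$Y_l\le\omega(q_l)|d_l|^2+g(q_{l-1},q_l)+C\delta\big(|d_{l-1}|^2+|d_l|^2\big)+C\sqrt\beta\;\mathbf 1\{|d_{l-1}|>\delta\}+\iota .$$

*Proof.* Let $U$ be spanned by $m_{l-1}$, $m_l$ and the outlier eigenvectors of $\nabla^2H(m_{l-1})$. It is $\mathcal G_l$-measurable and has dimension $o(n)$. By Lemma 5, $P_Ud_l=\mathsf E[P_U(x-m_l)\mid\mathcal G_{l+1}]$ is negligible. In particular $\langle m_l,d_l\rangle$ is negligible for every $l\ge1$, and it vanishes for $l=0$. It follows that $\omega(q_{l-1})\le\omega(q_l)+\iota$.

*Short previous moves.* Let $|d_{l-1}|\le\delta$. Since $P_Ud_l$ is negligible, the first term of $Y_l$ is at most $\omega(q_l)|d_l|^2+\iota$. The second term is $(H_l-H_{l-1})(m_{l+1})$. At $m_l$, the quadratic polynomial $H_l-H_{l-1}$ has value $O(|d_{l-1}|^3)$, gradient $O(|d_{l-1}|^2)$ and Hessian $O(|d_{l-1}|)$. So the second term is at most $C\delta(|d_{l-1}|^2+|d_l|^2)$. As $g\ge0$, the claim follows in this case.

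*Long previous moves.* Let $\rho_l=\phi(x)-T_{m_l}(x)$. Then $\rho_l=\sum_{r\ge3}M_r(x-m_l)^{\otimes r}$, where the $M_r$ are $\mathcal G_l$-measurable linear maps of bounded operator norm. Each $P_{V_l^+}M_r$ has rank $o(n^3)$. Lemma 5, applied to its row space, shows that $P_{V_l^+}\rho_l$ is negligible.

Since $T_{m_l}(x)\in V_l^+$, inequality (1) gives $|P_{V_{l+1}}\rho_l|\le\beta+\iota$. This also holds for $l=0$, because $\rho_0\perp V_1$. Therefore
$$\big|P_{V_l}\psi(m_{l-1},m_l,x)\big|=\big|P_{V_l}(\rho_{l-1}-\rho_l)\big|\le\beta+\iota .$$
Take conditional expectations given $\mathcal G_{l+1}$. The map $\psi$ is quadratic in its last argument, and $\mathsf E[(x-m_{l+1})^{\otimes2}\mid\mathcal G_{l+1}]$ is negligible. Hence $|P_{V_l}\psi_l|\le\beta+\iota$.

By Markov's inequality, the indicator of $|P_{V_l}\psi_l|>2\beta$ is negligible. Since $Y_l$ is bounded, we may disregard this event and the exceptional event of Lemma 4. Lemma 4(c) lets us replace $G$ by $G_l'$ in the second term of $Y_l$, at a cost of $C\sqrt\beta$. Lemma 4(a) lets us replace $d_l$ by $v=d_l-P_Ud_l$ in both terms, at negligible cost. Now Lemma 4(b) applies, with the negligible $\lambda=|\langle m_{l-1},d_{l-1}\rangle|$. It gives
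$$Y_l\le\omega(q_l)|d_l|^2+g(q_{l-1},q_l)+C\sqrt\beta+\iota .\qquad\square$$

**Theorem 1.** *Let $H$ be as in Definition 1 and let $\varepsilon>0$ be constant. The output $x$ of any black-box algorithm with $o(n^3)$ queries satisfies $|H(x)|\le\mathrm{ALG}+\varepsilon$ w.h.p. With $o(n)$ queries it satisfies $|H(x)|\le\varepsilon$ w.h.p.*

*Proof.* Suppose that the first claim fails, and use the construction above. We have $H(x)=H_{B-1}(m_B)$ and
$$H_l(m_{l+1})-H_{l-1}(m_l)=\langle\nabla H_{l-1}(m_l),d_l\rangle+Y_l .$$
The inner product has mean zero, since $\nabla H_{l-1}(m_l)$ is $\mathcal G_l$-measurable. By Lemma 1(c), $H_0(m_1)\le\omega(0)q_1+o(1)$.

The martingale property gives
$$\mathsf E\big[\omega(q_l)|d_l|^2\big]=\mathsf E\big[\omega(q_l)(q_{l+1}-q_l)\big],\qquad\sum_{l=0}^{B-1}\mathsf E|d_l|^2\le1 .$$
So the expected number of moves longer than $\delta$ is at most $\delta^{-2}$. By the definition of $g$,
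$$\sum_{l=0}^{B-1}\Big(\omega(q_l)(q_{l+1}-q_l)+g(q_l,q_{l+1})\Big)=\int_0^{q_B}\omega(t)\,dt\le\mathrm{ALG}.$$
Summing Lemma 6 yields
$$\mathsf E\,H(x)\le\mathrm{ALG}+C\delta+C\sqrt\beta/\delta^2+\mathsf E\,\iota .$$
Choose $\delta$ small, then $\beta$ small, then $R$ large. For large $n$ the right side is below $\mathrm{ALG}+\varepsilon$. This contradicts the definition of $\mathbb Q$.

For the second claim, add $\phi(x)$ as a last query and let $V$ be the span of all queries. Then $|H(x)|^2\le\xi(1)|P_VG|^2/n$. Under the original law of $G$, the mean of $|P_VG|^2$ is at most $N+1=o(n)$. □

### The Upper Bound

Fix constants $L\ge1$ and $\varepsilon,\delta\in(0,1]$. We consider the (1+1) ES on a function $f$ and a set $\mathcal D\subseteq\mathbb R^n$ under the following assumptions.

- **(A1)** Within distance $1/L$ of $\mathcal D$, $|f|$ and the norms $\|\cdot\|$ of the first five derivatives of $f$ are at most $L$.
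- **(A2)** At every point of $\mathcal D$ with $|\nabla f|\le\varepsilon$, the Hessian has at least $\delta n$ eigenvalues that are at most $-\varepsilon$.
- **(A3)** Initially $|\nabla f|\ge1/L$ and $1/L\le n\sigma\le L$.

Up to and including Theorem 2, the constants $C$ and $c$ depend only on $L$. Constants $P\in\mathbb N$ and $\gamma_*>0$ will be chosen below. Let $t^*$ be the first time at which the current point is outside $\mathcal D$, or $\gamma<\gamma_*$, or $P$ phases are complete.

Before $t^*$ we have $2^{-P}/L\le s\le2^PL$. Let $\Psi$ have three bounded derivatives near $\mathcal D$. Lemma 3 and the maximal inequality for martingales show that w.h.p., uniformly for $t'\le t\le t^*$,
$$\Psi(\mathbf c_t)-\Psi(\mathbf c_{t'})=\frac1n\sum_{t'\le i<t}(\mathcal L\Psi)_i+o(1).\tag5$$
Likewise, the number of successes in these steps is $\sum_i\Phi(-u_i)+o(n)$. We use (5) for only three functions $\Psi$.

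The first lemma says that the 1/5-rule keeps the mutations from becoming too short.

**Lemma 7.** *There is a constant $\Lambda$, depending only on $L$, such that w.h.p. $\gamma\le\Lambda s$ in all steps before $t^*$.*

*Proof.* For $\Psi=|\nabla f|^2$ we have $|\mathcal L\Psi|\le C(s\gamma+s^2)$. Let $\Gamma$ be the maximum of $\gamma$ in a phase. By (5), for large $n$, $\Gamma^2-\gamma^2\le C(s\Gamma+s^2)$ throughout that phase. Distinguishing $\Gamma\ge s$ from $\Gamma<s$ gives $\Gamma-\gamma\le C_1s$, where $C_1$ depends only on $L$. So the ratio $\gamma/s$ varies by at most $C_1$ within a phase.

Suppose that a phase starts with ratio $r\ge L+C_1$. Then $u\le1/2$ throughout. Since $\Phi(-1/2)>0.3$, the scaling factor is doubled, and the next phase starts with ratio at most $(r+C_1)/2\le r$. If $r<L+C_1$, the next phase starts with ratio at most $2L+4C_1$. The initial ratio is at most $L^2$. □

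The mutations feed the directions of negative curvature, and this keeps the gradient from vanishing.

**Lemma 8.** *For a suitable choice $\gamma_*^2=c\,\delta^3\varepsilon^8$, w.h.p. it does not happen that $\mathbf c_{t^*}\in\mathcal D$ and $\gamma<\gamma_*$ at time $t^*$.*

*Proof.* Let $\chi_0$ be the indicator of $[-L-1,-\varepsilon/2]$, convolved with a fixed smooth probability density rescaled to have support in $[-\varepsilon/2,\varepsilon/2]$. For $a\in(0,1)$ put $\chi=a+(1-a)\chi_0$. Then $a\le\chi\le1$, with $\chi=1$ on $[-L,-\varepsilon]$ and $\chi=a$ on $[0,\infty)$.

For a symmetric matrix $A$, Fourier inversion gives $\chi_0(A)=\int\hat\chi_0(y)e^{iyA}dy$. By Duhamel's formula, the $j$th derivative of $A\mapsto e^{iyA}$ has norm at most $|y|^j$. Moreover, $\int|y|^j|\hat\chi_0(y)|\,dy\le C\varepsilon^{-j}$ for $j=1,2,3$. So the $j$th derivative of $A\mapsto\chi(A)$ has norm at most $C\varepsilon^{-j}$.

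Put $A=\nabla^2f$ and
$$\Psi=\langle\nabla f,\chi(A)\nabla f\rangle .$$
Then $a\gamma^2\le\Psi\le\gamma^2$, and $\Psi$ has three bounded derivatives by (A1). If $\gamma\le\varepsilon$, the product rule and (A2) give
$$\partial_\nu\Psi\le2\gamma\langle A\nu,\chi(A)\nu\rangle+C\gamma^2/\varepsilon\le C\gamma\,(a+\gamma/\varepsilon),$$
$$\frac{\operatorname{tr}\nabla^2\Psi}{2n}\ge\frac{\operatorname{tr}\big(A^2\chi(A)\big)}n-C\gamma/\varepsilon\ge\delta\varepsilon^2-C\gamma/\varepsilon .$$
The Gaussian tail estimate $\Phi'(u)\le(1+\max\{u,0\})\Phi(-u)$ and Lemma 7 imply $s\gamma\,\Phi'(u)\le(\Lambda+L)s^2\Phi(-u)$. Therefore
$$\mathcal L\Psi\ge s^2\Phi(-u)\big(\delta\varepsilon^2-C(a+\gamma/\varepsilon)\big).$$

Choose $a=c\,\delta\varepsilon^2$ with $c$ small, and put $\gamma_1=a\varepsilon\le1/L$. Then $\mathcal L\Psi\ge0$ whenever $\gamma\le\gamma_1$. Let $\gamma_*^2=a\gamma_1^2/2$.

Suppose that $\gamma<\gamma_*$ at time $t^*$. By (A3) there is a last earlier time at which $\gamma\ge\gamma_1$. Applying (5) from that time gives $\gamma^2\ge\Psi\ge a\gamma_1^2-o(1)>\gamma_*^2$ at time $t^*$, a contradiction. □

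**Theorem 2.** *Under (A1)–(A3), with constant $L$, $\varepsilon$ and $\delta$, the (1+1) ES with the 1/5-rule w.h.p. leaves $\mathcal D$ within $Cn/(\delta^3\varepsilon^8)$ steps. The constant $C$ depends only on $L$.*

*Proof.* Suppose that the run stays in $\mathcal D$ for $P$ phases. By Lemmas 7 and 8, $\gamma\ge\gamma_*$ and $s\ge\gamma_*/\Lambda$ throughout. So at least $\big(P-1-\log_2(L\Lambda/\gamma_*)\big)/2$ phases end with a doubling.

In such a phase the average of $\Phi(-u)$ is at least $1/5-o(1)$. Hence at least $n/10$ of its steps have $\Phi(-u)\ge1/10$. We have
$$\mathcal Lf=-s\gamma\big(\Phi'(u)-u\,\Phi(-u)\big),$$
and the bracket is positive and decreasing in $u$. By (5), the phase lowers $f$ by at least $c\gamma_*^2$. No phase raises $f$, and $|f|\le L$ on $\mathcal D$. This is impossible for $P=\lceil C\gamma_*^{-2}\rceil$ with $C$ large. □

It remains to check the assumptions for random polynomials.

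**Theorem 3.** *Let $H$ be as in Definition 1 and let $\varepsilon\in(0,1)$ be constant. Start the (1+1) ES with the 1/5-rule at $\sigma=1/n$ and at a point $\mathbf c_0$ that is independent of $H$.*

*(a) Let $\xi(q)=q^k$, $|\mathbf c_0|=1$ and $f(x)=H(x/|x|)+(\ln|x|)^2$. W.h.p., after $C_kn/\varepsilon^{13}$ steps and at all later times,*
$$H(\mathbf c/|\mathbf c|)\le f(\mathbf c)\le-\mathrm{ALG}+\varepsilon .$$

*(b) For every $\xi$ there are a polynomial $h$ and a radius $r_0\in(0,1)$, depending only on $\xi$ and $\varepsilon$, with the following property. Let $|\mathbf c_0|=r_0$ and $f(x)=H(x)+h(|x|^2)$. W.h.p. the (1+1) ES leaves the open unit ball within $O(n)$ steps, and its first point outside satisfies $H(\mathbf c/|\mathbf c|)\le-\mathrm{ALG}+\varepsilon$.*

*Proof.* We may assume that $G$ is typical. W.h.p. also $H(\mathbf c_0)=o(1)$, and the component of $\nabla f(\mathbf c_0)$ orthogonal to $\mathbf c_0$ has squared norm $\xi'(|\mathbf c_0|^2)+o(1)$. So (A3) holds in both cases for a sufficiently large constant $L$.

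(a) Let $\mathcal D=\{x:-\mathrm{ALG}+\varepsilon<f(x)\le f(\mathbf c_0)\}$. On this set $\ln|x|$ is bounded. So (A1) holds with an $L$ that depends only on $k$.

Let $x\in\mathcal D$ satisfy $|\nabla f(x)|\le\varepsilon'=c\,\varepsilon$, where $c$ is small, and put $\hat x=x/|x|$. The radial derivative of $f$ is $2\ln|x|/|x|$, so $|x|=1+O(\varepsilon')$. Consequently $H(\hat x)>-\mathrm{ALG}+\varepsilon/2$ and $\|\nabla^2f(x)-\nabla^2f(\hat x)\|=O(\varepsilon')$.

On $\hat x^\perp$, the quadratic form of $\nabla^2f(\hat x)$ equals that of $\nabla^2H(\hat x)-kH(\hat x)I$. Since $k\cdot\mathrm{ALG}=2\omega(1)$, we have $-kH(\hat x)<2\omega(1)-\varepsilon$. By Lemma 1(b), $\nabla^2H(\hat x)$ has $\Omega(\varepsilon^{3/2}n)$ eigenvalues below $-2\omega(1)+\varepsilon/2$. Interlacing gives (A2) with $\varepsilon'$ in place of $\varepsilon$ and with $\delta=\Omega(\varepsilon^{3/2})$.

By Theorem 2, the run leaves $\mathcal D$ within $O(n/\varepsilon^{12.5})$ steps. Since $f$ never increases, the claim follows.

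(b) Choose a polynomial $h$ with $h(0)=0$ and
$$\omega-5\varepsilon/8\le h'\le\omega-3\varepsilon/8\quad\text{on }[0,1].$$
Choose $r_0$ with $h(r_0^2)\le\varepsilon/8$, and let $\mathcal D$ be the open unit ball. Then (A1) holds for some constant $L$.

Up to a matrix of rank one, $\nabla^2f(x)$ equals $\nabla^2H(x)+2h'(|x|^2)I$. By Lemma 1(b), $\nabla^2H(x)$ has $\Omega(n)$ eigenvalues below $-2\omega(|x|^2)+\varepsilon/4$, uniformly on $\mathcal D$. So (A2) holds with $\varepsilon/2$ in place of $\varepsilon$.

By Theorem 2, the run leaves $\mathcal D$ within $O(n)$ steps. W.h.p. all mutations up to then have length $o(1)$, so the first point outside has $|\mathbf c|=1+o(1)$. Therefore
$$H(\mathbf c/|\mathbf c|)\le f(\mathbf c_0)-h(1)+o(1)\le\varepsilon/8-\mathrm{ALG}+5\varepsilon/8+o(1).\qquad\square$$

In the setting of (a), Theorems 1 and 3 also determine the value of the (1+1) ES itself. After $N$ steps it converges in probability to $-2\sqrt{(k-1)/k}$, whenever $N/n\to\infty$ and $N/n^3\to0$.

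## 4 Conclusion

For the random polynomials of Definition 1, the algorithmic threshold is the best value that black-box algorithms can attain with any budget $n\ll N\ll n^3$. The (1+1) ES with the 1/5-rule and a radial penalty comes arbitrarily close to it in linear time, using one comparison per step. On homogeneous cubics, improving on the threshold by any fixed amount takes as many evaluations, up to a constant factor, as learning the whole polynomial.

Several questions remain open. We have shown the exponent 3 to be sharp only for homogeneous cubics. The runtime bounds hold with high probability for fixed $\varepsilon$, not in expectation, and we have not tried to optimize the exponent 13. For inhomogeneous polynomials we do not know which value the (1+1) ES reaches without a penalty tailored to $\xi$.
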